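\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[paper=letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
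\newcommand{\cS}{\mathcal{S}}
\newcommand{\scrL}{\mathscr{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[The master equation for MFGC: a short proof]{A short proof of well-posedness of the master equation for monotone mean field games of controls with smooth data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Jackson and M\'esz\'aros that the master equation of a monotone mean field game of controls has a unique classical solution. As in their work, the noises have constant intensity, the Lagrangian is uniformly convex in the control, and the data have bounded derivatives of orders two to five and a bounded first derivative in the measure. The data are either displacement semi-monotone, with a restriction on the horizon that disappears in the monotone case, or Lasry--Lions monotone, with additional bounds on the first derivatives in the state. The proof uses no Nash system, and it never differentiates the fixed-point map created by the interaction through the controls. Monotonicity serves only to produce a Lipschitz solution. When the initial measure is finitely supported, the equilibrium control is then a stable zero of a smooth map between spaces of bounded processes, and one induction bounds its derivatives independently of the number of atoms.
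\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection*{The master equation for MFGC}

In a mean field game of controls (MFGC), the cost of each agent depends on the joint distribution of the states and actions of the population \cite{GV,CL}. The data are a Lagrangian $L:\R^d\times\R^d\times\cP_2(\R^{2d})\to\R$, a terminal cost $G:\R^d\times\cP_2(\R^d)\to\R$, a horizon $T>0$ and a common noise intensity $\sigma_0\ge0$. Given the state-action distributions $\mu_s$, with first marginals $m_s$, an agent minimizes
\[
\E\Big[G(X_T,m_T)+\int_t^TL(X_s,\alpha_s,\mu_s)\,ds\Big],\qquad dX_s=\alpha_s\,ds+\sqrt2\,dW_s+\sqrt{2\sigma_0}\,dW^0_s.
\]
Let $H(x,p,\mu)=\sup_a\{-a\cdot p-L(x,a,\mu)\}$. If states and momenta have joint law $\nu$, then in equilibrium the joint law $\mu$ of states and actions must solve
\begin{equation}\label{eq.Phi}
\mu=\big((x,p)\mapsto(x,-D_pH(x,p,\mu))\big)_\#\nu .
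\end{equation}
Under our assumptions there is exactly one solution $\mu=\Phi(\nu)$. With $\widehat H(x,p,\nu)=H(x,p,\Phi(\nu))$ and $\nu_{t,m}=(\Id,D_xU(t,\cdot,m))_\#m$, the master equation for the value $U(t,x,m)$ of the agent is
\begin{equation}\label{ME}\tag{ME}
\begin{cases}
-\partial_tU-\Delta_{\rm id}U-\sigma_0\Delta_{\rm com}U+\widehat H(x,D_xU,\nu_{t,m})\\[3pt]
\displaystyle\qquad+\int D_p\widehat H\big(y,D_xU(t,y,m),\nu_{t,m}\big)\cdot D_mU(t,x,m,y)\,m(dy)=0,\\[6pt]
U(T,x,m)=G(x,m).
\end{cases}
\end{equation}
It is posed on $(0,T)\times\R^d\times\cP_2(\R^d)$, and
\begin{align*}
\Delta_{\rm id}U&=\Delta_xU+\int\tr D_{ym}U(t,x,m,y)\,m(dy),\\
\Delta_{\rm com}U&=\Delta_{\rm id}U+2\int\tr D_{xm}U(t,x,m,y)\,m(dy)+\iint\tr D_{mm}U(t,x,m,y,y')\,m(dy)\,m(dy').
\end{align*}
The nonlinearity in \eqref{ME} is only known implicitly, through $\Phi$. Jackson and M\'esz\'aros \cite{JM} proved that \eqref{ME} is nevertheless classically well posed under hypotheses on the data alone, with nothing assumed about $\Phi$. The purpose of this paper is to give a simpler proof of their result.

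\subsection*{The optimality system}

The map $\Phi$ appears when the control is expressed in terms of the momentum. If the control is kept as the unknown, the first-order condition for an equilibrium says that the \emph{residual}
\begin{equation}\label{eq.introR}
R_s=D_aL(X_s,\alpha_s,\mu_s)+\E\Big[D_xG(X_T,m_T)+\int_s^TD_xL(X_r,\alpha_r,\mu_r)\,dr\,\Big|\,\cF_s\Big]
\end{equation}
vanishes, where $\mu_s$ is the law of $(X_s,\alpha_s)$ given $W^0$. This equation involves only $L$ and $G$, and it is the equation that we differentiate in order to prove that $U$ is smooth.

We do so for initial measures $m=\sum_{j=1}^Nw_j\delta_{x^j}$. The unknown then consists of one control $\alpha^j$ for each atom, and one control $\alpha^0$ for an agent of weight $w_0=0$ who starts at $x^0$. Each atom represents a continuum of agents. The system therefore describes the mean field game itself and computes $U(t,x^0,m)$ exactly.

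\subsection*{Related literature}

\textit{Standard mean field games.} Classical solutions were constructed under Lasry--Lions monotonicity in \cite{CDLL,CCD,CD2} and under displacement monotonicity in \cite{GMMZ}. These works differentiate a system of characteristics with respect to its initial data. The last three obtain global solutions from a local theory and an a priori Lipschitz bound. For potential games, \cite{GM} derives regularity in the measure from estimates on finite-dimensional restrictions.

\medskip\noindent
\textit{Mean field games of controls.} Propagation of monotonicity is studied in \cite{MZ}, and global well-posedness is proved in \cite{LLMS}, in both cases under smoothness assumptions on $\widehat H$. We know of two ways to remove such assumptions for general data.

The proof in \cite{JM} estimates three derivatives of an $N$-player version of $\Phi$. Starting from bounds in \cite{JM25}, it then estimates three derivatives of the solution of the $N$-player Nash system, treating the different patterns of indices in a particular order. It also constructs that solution and passes to the limit $N\to\infty$.

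More recently, Li, Liao, Liu and Mou \cite{LLLM} showed that composition with $\Phi$ preserves differentiability in the measure, and then applied the well-posedness theorem of \cite{LLMS}. That theorem rests on the local theory of McKean--Vlasov forward-backward systems, on propagation of monotonicity and on a representation formula for $D_mU$. Its standing assumptions include a bound on $D_xG$, which \cite{JM} does not require in the displacement monotone case.

Solutions with only Lipschitz regularity were introduced by Bertucci, Lasry and Lions \cite{BLL}. They are studied for MFGC in \cite{LLMW,Mey}.

\subsection*{Main results and the approach}

We prove the following; the precise statements are Theorems \ref{thm.disp} and \ref{thm.LL}.

\begin{theorem}[Informal summary]
Let $L$ be uniformly convex in the control. Let $L$ and $G$ have bounded derivatives of orders two to five, and bounded first derivatives in the measure. Then \eqref{ME} has a unique classical solution in each of the following cases.
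\begin{enumerate}
\item The data are displacement semi-monotone, and $T$ is below a threshold determined by the semi-monotonicity constants. The threshold is infinite when the defects $C_G$ and $C_{L,x}$ below vanish.
\item The data are Lasry--Lions monotone, $D_xG$ is bounded, $|D_xH|\le C(1+|p|)$, and $T$ is arbitrary.
\end{enumerate}
\end{theorem}

Beyond textbook analysis and stochastic calculus, the only result we import is It\^o's formula along conditional laws. The proof has four steps.

\medskip\noindent
\textit{Step 1 - a Lipschitz solution.} We construct $V=D_xU$ as a Lipschitz solution in the sense of \cite{BLL}. The a priori bound comes from the usual monotonicity inequality for Pontryagin systems \cite{PW,Ahu,JT,JM25}. That inequality is quadratic, and as in \cite{GMMZ} it has to be converted into a bound for the $1$-Wasserstein distance. We do this by observing that the best responses to one equilibrium form an approximate equilibrium for nearby initial measures.

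\medskip\noindent
\textit{Step 2 - stability in the supremum norm.} Once $V$ is Lipschitz, Gronwall's lemma shows that any bounded perturbation $\gamma$ of the equilibrium controls is controlled by the residual it creates:
\begin{equation}\label{eq.introstab}
\|\gamma^i\|_\infty\le C\Big(\|R^i\|_\infty+\sum_jw_j\|R^j\|_\infty\Big).
\end{equation}
The choice of norm matters. Composition operators such as \eqref{eq.introR} need not be Fr\'echet differentiable on $L^2$ (compare \cite[Remark 3.4]{LLLM}), but they are smooth under bounded perturbations. An implicit function argument therefore shows that the controls are smooth in $(x^0,\dots,x^N)$.

\medskip\noindent
\textit{Step 3 - one induction.} By \eqref{eq.introstab} and the chain rule, a derivative of $\alpha^i$ gains a factor $w_j$ for each distinct atom $j\ne i$ that is moved. The same argument covers every order and every pattern of indices. For equal weights these are the decay rates found in \cite{JM} for the Nash system. As in \cite{GM,JM}, they imply that $U$ is twice differentiable in the measure.

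\medskip\noindent
\textit{Step 4 - the Lasry--Lions case.} Here we follow the reduction in \cite{JM}: a Lasry--Lions monotone function with bounded Hessian is displacement semi-monotone, so the solution can be continued in steps of fixed length. Since Step 1 accepts Lipschitz terminal data, no higher regularity has to be carried from one time step to the next.

\medskip
The main simplification lies in Steps 2 and 3. They show that every Lipschitz solution is classical (Proposition \ref{prop.classical}). This replaces the regularity theory for $\Phi$ in both earlier proofs, as well as the analysis of the Nash system in one and the local classical theory in the other. We do not recover the estimates on the Nash system in \cite{JM}, which are of independent interest.

\subsection*{The structure of the paper}

Section \ref{sec.2} contains the assumptions and the theorems. Section \ref{sec.3} shows that $\Phi$ is Lipschitz, and Section \ref{sec.4} carries out Step 1. The derivative estimates are in Section \ref{sec.5}. Section \ref{sec.6} turns them into a classical solution and proves uniqueness. Section \ref{sec.7} treats Lasry--Lions monotone data.

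\section{Notation, assumptions and main results}\label{sec.2}

\subsection{Notation}

We write $\bd_1,\bd_2$ for the Wasserstein distances on the space $\cP_2(\R^n)$ of probability measures with finite second moment, $\cL(\xi)$ for the law of $\xi$, and
\[
M_1(m)=\int|x|\,m(dx),\qquad \lambda(x,m)=1+|x|+M_1(m).
\]
Continuity in a measure refers to $\bd_2$. In contrast, \emph{Lipschitz} always refers to the distance $|x-x'|+\bd_1(m,m')$, and $\|F\|_{\Lip}=|F(0,\delta_0)|+\Lip(F)$. A \emph{field} on $[t_0,t_1]$ is a continuous map $V:[t_0,t_1]\times\R^d\times\cP_2(\R^d)\to\R^d$ with $\|V\|_{\Lip}:=\sup_t\|V(t)\|_{\Lip}<\infty$.

The Lions derivative \cite[Chapter 5]{CD1} is denoted by $D_m$ or $D_\mu$. As in the computations of \cite{JM}, a derivative of order $k$ is the result of $k$ differentiations in the measure or in Euclidean variables, including the variables created by earlier differentiations in the measure. A function is $C^k$ if its derivatives up to order $k$ exist and are jointly continuous. A $C^1$ function with bounded first derivatives is Lipschitz.

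The Brownian motions $W^0$ and $W$ are the coordinate processes on a product $(\Omega^0\times\Omega^1,\bP^0\otimes\bP^1)$ of Wiener spaces, with completed filtration $(\cF_s)$. We set $B=\sqrt2\,W+\sqrt{2\sigma_0}\,W^0$. We write $\E_s=\E[\,\cdot\,|\cF_s]$, and $\E^1$ for integration over $\Omega^1$. These two operators commute.

Given a probability space $(I,w)$ of labels, a \emph{family} is a jointly measurable collection $Z=(Z^i)_{i\in I}$ of square-integrable random vectors with $\int\E|Z^i|^2\,w(di)<\infty$. It is defined for every label, including those of weight zero. Let $\cL^0(Z)$ be the law of $(i,\omega^1)\mapsto Z^i(\omega^0,\omega^1)$ under $w\otimes\bP^1$; it depends on $\omega^0$. For a function $\psi(z,\mu)$, define a new family $\psi[Z]$ and random variables $|Z|_i$ by
\[
\psi[Z]^i=\psi\big(Z^i,\cL^0(Z)\big),\qquad |Z|_i=|Z^i|+\int\E^1|Z^j|\,w(dj).
\]
If $\psi$ also depends on time we write $\psi[s,Z]$. Since $|Z^i-\bar Z^i|+\bd_1(\cL^0(Z),\cL^0(\bar Z))\le|Z-\bar Z|_i$, and by Jensen's inequality,
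\begin{equation}\label{eq.basic}
\big|\psi[Z]-\psi[\bar Z]\big|_i\le3\Lip(\psi)\,|Z-\bar Z|_i,\qquad |\E_sZ|_i\le\E_s|Z|_i .
\end{equation}

\subsection{Monotonicity and regularity assumptions}

\begin{assumption}[Regularity]\label{as.reg}
$L$ and $G$ are $C^5$, and their derivatives of orders $2$ to $5$ are bounded, as are $D_\mu L$ and $D_mG$. There is $c>0$ with $D_{aa}L\ge cI_{d\times d}$.
\end{assumption}

\begin{assumption}[Regularity and Lipschitz bounds]\label{as.regLL}
In addition to Assumption \ref{as.reg}, $|D_xG|\le C$ and $|D_xH(x,p,\mu)|\le C(1+|p|)$ for some constant $C$.
\end{assumption}

\begin{assumption}\label{as.L}
There are $C_{L,a}>0$ and $C_{L,x}\ge0$ such that, for all square-integrable $Z=(X,\alpha)$ and $Z'=(X',\alpha')$,
\begin{equation}\label{eq.monL}
\E\Big[\big(D_zL(Z,\cL(Z))-D_zL(Z',\cL(Z'))\big)\cdot(Z-Z')\Big]\ge C_{L,a}\E|\alpha-\alpha'|^2-C_{L,x}\E|X-X'|^2 .
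\end{equation}
Here $z=(x,a)$ and $D_zL=(D_xL,D_aL)$.
\end{assumption}

\begin{assumption}[Displacement semi-monotonicity]\label{as.disp}
Assumption \ref{as.L} holds. There is $C_G\ge0$ such that $g=D_xG$ satisfies
\begin{equation}\label{eq.monG}
\E\Big[\big(g(X,\cL(X))-g(X',\cL(X'))\big)\cdot(X-X')\Big]\ge-C_G\E|X-X'|^2
\end{equation}
for all square-integrable $X,X'$. Finally, $C_{L,a}-TC_G-\frac{T^2}2C_{L,x}>0$.
\end{assumption}

A function $F:\R^n\times\cP_2(\R^n)\to\R$ is \emph{Lasry--Lions monotone} if $\int\big(F(z,\mu)-F(z,\mu')\big)(\mu-\mu')(dz)\ge0$ for all $\mu,\mu'$.

\begin{assumption}[Lasry--Lions monotonicity]\label{as.LL}
$L$ and $G$ are Lasry--Lions monotone.
\end{assumption}

\subsection{Main results}

A function $U$ is $C^{1,2,2}$ if $U$, $\partial_tU$, $D_xU$, $D_mU$ and the second derivatives $D_{xx}U$, $D_{xm}U$, $D_{ym}U$, $D_{mm}U$ exist and are jointly continuous. Following \cite{JM}, a \emph{classical solution} is a $C^{1,2,2}$ function that satisfies \eqref{ME} pointwise, has bounded second derivatives, and obeys $|U(t,x,m)|\le C(1+|x|^2+M_1(m))$.

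\begin{theorem}\label{thm.disp}
Under Assumptions \ref{as.reg} and \ref{as.disp}, equation \eqref{ME} has exactly one classical solution.
\end{theorem}

\begin{theorem}\label{thm.LL}
Under Assumptions \ref{as.regLL} and \ref{as.LL}, equation \eqref{ME} has exactly one classical solution, for every $T>0$.
\end{theorem}

\begin{remark}
These statements contain Theorems 2.9 and 2.10 of \cite{JM}. That paper also assumes smoothness of $H$, lower bounds and growth conditions on the costs, and Lipschitz bounds on certain flat derivatives; we do not need to assume these. Moreover, non-degeneracy of the noise is used only in Proposition \ref{prop.hessian}. Theorem \ref{thm.disp} therefore remains true with $\sigma\Delta_{\rm id}U$, $\sigma\ge0$, in place of the term $\Delta_{\rm id}U$ in \eqref{ME}: replace $\sqrt2\,W$ by $\sqrt{2\sigma}\,W$ throughout.
\end{remark}

Assumptions \ref{as.reg} and \ref{as.L} are in force throughout Sections \ref{sec.3}--\ref{sec.6}. All time intervals are contained in $[0,T]$.

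\section{Analysis of the fixed point equation}\label{sec.3}

By uniform convexity, $a=-D_pH(x,p,\mu)$ is the unique solution of $D_aL(x,a,\mu)+p=0$. Hence $D_pH$ is Lipschitz, it is $C^1$ in $(x,p)$, and $D_xH(x,p,\mu)=-D_xL(x,a,\mu)$. The next lemma is all we need to know about $\Phi$. The statement is in \cite{LLLM}, and with $\bd_2$ in place of $\bd_1$ in \cite{JM25}. The existence proof is the monotone operator argument used in \cite{LLLM}.

\begin{lemma}\label{lem.Phi}
For every $\nu\in\cP_2(\R^{2d})$, equation \eqref{eq.Phi} has a unique solution $\Phi(\nu)\in\cP_2(\R^{2d})$, and $\bd_1(\Phi(\nu),\Phi(\nu'))\le C\bd_1(\nu,\nu')$.
\end{lemma}

\begin{proof}
Let $(X,P)$ have law $\nu$. Through $\mu=\cL(X,\alpha)$ and $\alpha=-D_pH(X,P,\mu)$, the solutions of \eqref{eq.Phi} correspond to the zeros in $L^2$ of
\[
S(\alpha)=D_aL(X,\alpha,\cL(X,\alpha))+P .
\]
The map $S$ is Lipschitz, and it is strongly monotone by \eqref{eq.monL}. So $\Id-\tau S$ is a contraction for small $\tau>0$, and $S$ has exactly one zero $\alpha$.

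Now let $(X',P')$ have law $\nu'$ and be optimally coupled with $(X,P)$ for $\eta=\bd_1(\nu,\nu')$. Define $S'$ and $\alpha'$ accordingly. Put $\mu=\Phi(\nu)$, $\tilde\alpha=-D_pH(X',P',\mu)$ and $\tilde\mu=\cL(X',\tilde\alpha)$. Then $\E|\tilde\alpha-\alpha|\le C\eta$, so $\bd_1(\tilde\mu,\mu)\le C\eta$. Consequently
\[
|S'(\tilde\alpha)|=|D_aL(X',\tilde\alpha,\tilde\mu)-D_aL(X',\tilde\alpha,\mu)|\le C\eta
\]
almost surely. Strong monotonicity gives $\|\tilde\alpha-\alpha'\|_{L^2}\le C\eta$, and so $\bd_1(\tilde\mu,\Phi(\nu'))\le C\eta$.
\end{proof}

It follows that $A(x,p,\nu):=-D_pH(x,p,\Phi(\nu))$ is Lipschitz, and that for families $X,\alpha,P$,
\begin{equation}\label{eq.invert}
D_aL[X,\alpha]+P=0\quad\Longleftrightarrow\quad\alpha=A[X,P].
\end{equation}

\section{Lipschitz solutions under displacement semi-monotonicity}\label{sec.4}

\subsection{Preliminaries}

Let $V$ be a field on $[t_0,t_1]$. With $\nu=(\Id,V(t,\cdot,m))_\#m$, define the following functions of $(t,x,m)$:
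\[
b=A\big(x,V(t,x,m),\nu\big),\qquad f=D_xL\big(x,b,\Phi(\nu)\big),\qquad \ell=L\big(x,b,\Phi(\nu)\big).
\]
Note that $\Phi(\nu)=(\Id,b(t,\cdot,m))_\#m$. By Lemma \ref{lem.Phi}, $b$ and $f$ are fields whose norms are bounded in terms of $\|V\|_{\Lip}$. The constants in this subsection depend on $V$ only through this norm.

The \emph{characteristics} of $V$ starting from $(t,m)$ are the solutions of
\[
X_s^{t,x,m}=x+\int_t^sb(r,X^{t,x,m}_r,m^{t,m}_r)\,dr+B_s-B_t,\qquad x\in\R^d,
\]
where $m_r^{t,m}$ is $\cL^0$ of the family $(X_r^{t,y,m})_{y}$ with labels $(I,w)=(\R^d,m)$. Picard iteration for fixed $\omega^0$ gives a unique solution. It is a measurable function of $(x,m)$ and of the increments of $(W^0,W)$ on $[t,s]$. When the starting point is clear we write $X_s$, $m_s$, and $\mu_s=(\Id,b(s,\cdot,m_s))_\#m_s$. These processes have continuous paths.

Suppose that two families satisfy $dX_r=(b[r,X_r]+e_r)\,dr+dB_r$ and $d\bar X_r=b[r,\bar X_r]\,dr+dB_r$. By \eqref{eq.basic} and Gronwall's lemma, almost surely,
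\begin{equation}\label{eq.compare}
|X_r-\bar X_r|_i\le e^{C(r-s)}\Big(|X_s-\bar X_s|_i+\int_s^r|e_\theta|_i\,d\theta\Big),\qquad s\le r .
\end{equation}
Taking for $(I,w)$ the space $\R^d\times\R^d$ with an optimal coupling of $m$ and $m'$, we get
\begin{equation}\label{eq.flow}
|X_s^{t,x,m}-X_s^{t,x',m'}|+\bd_1(m_s^{t,m},m_s^{t,m'})\le e^{C(s-t)}\big(|x-x'|+\bd_1(m,m')\big).
\end{equation}
Comparing the characteristics with the family $(y+B_s-B_t)_y$, we get
\begin{equation}\label{eq.moment}
\E\sup_{t\le r\le s}\big(|X_r-x|+\bd_1(m_r,m)\big)^2\le C\lambda(x,m)^2(s-t).
\end{equation}

We also use the Markov property in the following form. Let $\varphi$ and $k$ be continuous and bounded by $C\lambda^2$, and set
\begin{equation}\label{eq.FK}
F(t,x,m)=\E\Big[\varphi(X_{t_1},m_{t_1})+\int_t^{t_1}k(r,X_r,m_r)\,dr\Big].
\end{equation}
An $\cF_s$-measurable family $\xi$ is independent of the increments after time $s$. Hence $\bar X^i_r=X_r^{s,\xi^i,\cL^0(\xi)}$ solves $d\bar X_r=b[r,\bar X_r]\,dr+dB_r$ with $\bar X_s=\xi$. It is the only solution by \eqref{eq.compare}, and
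\begin{equation}\label{eq.restart}
F[s,\xi]=\E_s\Big[\varphi[\bar X_{t_1}]+\int_s^{t_1}k[r,\bar X_r]\,dr\Big].
\end{equation}
In particular, along every characteristic,
\begin{equation}\label{eq.mart}
F(s,X_s,m_s)+\int_t^sk(r,X_r,m_r)\,dr\quad\text{is a martingale.}
\end{equation}

\subsection{Short time existence}

The definition and the proposition in this subsection adapt those of \cite{BLL}.

\begin{definition}
Let $g:\R^d\times\cP_2(\R^d)\to\R^d$ be Lipschitz. For a field $V$ on $[t_0,t_1]$, let $\Gamma V$ be the function \eqref{eq.FK} with $\varphi=g$ and $k=f$. We call $V$ a \emph{Lipschitz solution} with terminal value $g$ if $\Gamma V=V$.
\end{definition}

By \eqref{eq.mart}, a Lipschitz solution $V$ on $[t_1,t_2]$ and one on $[t_0,t_1]$ with terminal value $V(t_1)$ together form a Lipschitz solution on $[t_0,t_2]$.

\begin{proposition}\label{prop.local}
On any interval there is at most one Lipschitz solution with terminal value $g$. For each $K$ there is $\tau>0$ such that one exists whenever $\|g\|_{\Lip}\le K$ and $t_1-t_0\le\tau$.
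\end{proposition}

\begin{proof}
Let $V,V'$ be fields of norm at most $K+1$, where $K\ge\|g\|_{\Lip}$, and allow $C$ to depend on $K$. By \eqref{eq.flow}, and then by \eqref{eq.mart} and \eqref{eq.moment},
\[
\Lip(\Gamma V(t))\le e^{C(t_1-t)}\big(\Lip(g)+C(t_1-t)\big),\qquad|\Gamma V(t)-\Gamma V(s)|\le C\lambda\,|t-s|^{1/2}.
\]
Since $\Gamma V(t_1)=g$, we see that $\Gamma V$ is a field, of norm at most $K+1$ if $t_1-t_0$ is small.

Let $n_t(V)=\sup_{x,m}|V(t,x,m)|/\lambda(x,m)$. By Lemma \ref{lem.Phi}, the coefficients associated with $V$ and $V'$ satisfy $n_t(b-b')+n_t(f-f')\le Cn_t(V-V')$. Apply \eqref{eq.compare} to the two families of characteristics, with $e_r=(b'-b)[r,X'_r]$, and use \eqref{eq.moment}. This gives
\[
n_t(\Gamma V-\Gamma V')\le C\int_t^{t_1}n_s(V-V')\,ds .
\]
Uniqueness follows from Gronwall's lemma. Existence follows from the contraction principle, because the fields of norm at most $K+1$ form a complete space for $\sup_tn_t$.
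\end{proof}

\subsection{The residual}

By \emph{weights} we mean positive rational numbers $w_1,\dots,w_N$ with sum one. We take $I=\{0,\dots,N\}$ and $w_0=0$, and for $\bx=(x^0,\dots,x^N)$ we write $m_{\bx}=\sum_jw_j\delta_{x^j}$. The set $\cQ$ of all such measures is dense in $\cP_2(\R^d)$. By Birkhoff's theorem, any two of its elements can be written as $m_{\bx}$ and $m_{\by}$, with the same uniform weights, in such a way that
\begin{equation}\label{eq.birkhoff}
\bd_1(m_{\bx},m_{\by})=\sum_jw_j|x^j-y^j| .
\end{equation}

Fix $t\le t_1$. A \emph{control} is a family $\alpha=(\alpha^i)_{i\in I}$ of continuous adapted processes on $[t,t_1]$ with $\E\sup_s|\alpha^i_s|^2<\infty$. Given $\bx$, we associate with it
\begin{gather*}
X^i_s=x^i+\int_t^s\alpha^i_r\,dr+B_s-B_t,\qquad Z=(X,\alpha),\\
Y_s=\E_s\Big[g[X_{t_1}]+\int_s^{t_1}D_xL[Z_r]\,dr\Big],\qquad R_s(\bx,\alpha)=D_aL[Z_s]+Y_s .
\end{gather*}
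The filtration is Brownian, so $Y$ and $R$ have continuous versions. If $\xi\in\R^d$, $\beta$ is adapted and square integrable, and $\xi_s=\xi+\int_t^s\beta_r\,dr$, then Fubini's theorem gives
\begin{equation}\label{eq.duality}
\E\Big[g[X_{t_1}]^i\cdot\xi_{t_1}+\int_t^{t_1}D_zL[Z_s]^i\cdot(\xi_s,\beta_s)\,ds\Big]=\E\Big[Y^i_t\cdot\xi+\int_t^{t_1}R^i_s\cdot\beta_s\,ds\Big].
\end{equation}

When $V$ is a Lipschitz solution, we define the \emph{equilibrium control} by
\[
\alpha^i_s(\bx)=b\big(s,X_s^{t,x^i,m_{\bx}},m_s^{t,m_{\bx}}\big),
\]
and write $Z(\bx)=(X(\bx),\alpha(\bx))$. For this control, \eqref{eq.restart} and \eqref{eq.invert} yield
\begin{equation}\label{eq.equil}
Y_s=V[s,X_s(\bx)],\qquad R(\bx,\alpha(\bx))=0 .
\end{equation}

\subsection{The a priori estimate}

\begin{proposition}\label{prop.global}
Let $g$ be Lipschitz and satisfy \eqref{eq.monG}. Suppose that $h=t_1-t_0$ satisfies $\kappa:=C_{L,a}-hC_G-\frac{h^2}2C_{L,x}>0$. Then there is a Lipschitz solution on $[t_0,t_1]$ with terminal value $g$.
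\end{proposition}

\begin{proof}
Let $V$ be a Lipschitz solution on some $[t',t_1]\subset[t_0,t_1]$. We show that $\|V\|_{\Lip}\le C$, where in this proof constants do not depend on $t'$ or $V$. Finitely many applications of Proposition \ref{prop.local} then give the result. Fix $t\in[t',t_1]$ and write $\|\beta\|_{L^2}^2=\E\int_t^{t_1}|\beta_s|^2ds$.

\smallskip\noindent
\textbf{Step 1: monotonicity of the residual.} Take two controls with the same $\bx$, and denote differences by $\Delta$. Apply \eqref{eq.duality} to each, with $\xi=0$ and $\beta=\Delta\alpha^i$. Subtract, sum against the weights, and use \eqref{eq.monL} and \eqref{eq.monG} on $I\times\Omega^1$ for each $\omega^0$. Since $\E|\Delta X^j_s|^2\le(s-t)\|\Delta\alpha^j\|_{L^2}^2$, we obtain
\begin{equation}\label{eq.energy}
\kappa\sum_jw_j\|\Delta\alpha^j\|^2_{L^2}\le\sum_jw_j\,\E\int_t^{t_1}\Delta R^j_s\cdot\Delta\alpha^j_s\,ds .
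\end{equation}
This computation does not use $w_0=0$. If the controls differ only in the label $0$, apply it with the weights $(\eps,(1-\eps)w_1,\dots,(1-\eps)w_N)$, divide by $\eps$, and let $\eps\to0$. For the original weights, this gives
\begin{equation}\label{eq.energy0}
\kappa\|\Delta\alpha^0\|_{L^2}\le\|\Delta R^0\|_{L^2}.
\end{equation}
As a first application, take $N=1$ and $\bx=\bm0$, and compare $\alpha(\bm 0)$ with the zero control in \eqref{eq.energy}. We find $\|\alpha^1(\bm0)\|_{L^2}\le C$, and hence $|V(t,0,\delta_0)|=|Y^1_t|\le C$.

\smallskip\noindent
\textbf{Step 2: dependence on the state.} Let $(m_s,\mu_s)$ and $(m'_s,\mu'_s)$ be the flows starting from $m_{\bx}$ and $m_{\by}$, and put
\[
\rho^2=\E\Big[\bd_1(m_{t_1},m'_{t_1})^2+\int_t^{t_1}\bd_1(\mu_s,\mu'_s)^2\,ds\Big].
\]
In the control $\alpha(\bx)$, replace $\alpha^0(\bx)$ by $\alpha^0(\by)$, keeping the starting point $\bx$. This leaves $\mu_s$ unchanged. Comparing with $R^0(\by,\alpha(\by))=0$, we see that the new residual satisfies $\|R^0\|_{L^2}\le C(|x^0-y^0|+\rho)$. By \eqref{eq.energy0}, the same bound holds for $\|\alpha^0(\bx)-\alpha^0(\by)\|_{L^2}$. The formula for $Y^0_t$ now gives
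\begin{equation}\label{eq.individual}
|V(t,x^0,m_{\bx})-V(t,y^0,m_{\by})|\le C\big(|x^0-y^0|+\rho\big).
\end{equation}
If $m_{\bx}=m_{\by}$ then $\rho=0$. Since $t$ is arbitrary and $\cQ$ is dense, $V$ is $C$-Lipschitz in $x$, and therefore so is $b$.

\smallskip\noindent
\textbf{Step 3: dependence on the measure.} Let $\eta=\sum_jw_j|x^j-y^j|$. By \eqref{eq.birkhoff} and \eqref{eq.individual}, it remains to prove $\rho\le C\eta$. Let agents starting from $\by$ respond to the flow of $m_{\bx}$:
\[
\tilde X^j_s=X_s^{t,y^j,m_{\bx}},\qquad\tilde\alpha^j_s=b(s,\tilde X^j_s,m_s),\qquad\tilde Z=(\tilde X,\tilde\alpha).
\]
By Step 2 and Gronwall's lemma, $|\tilde Z^j_s-Z^j_s(\bx)|\le C|x^j-y^j|$. Hence $\bd_1(\cL^0(\tilde Z_s),\mu_s)\le C\eta$ for all $s$. Each $\tilde X^j$ is a characteristic, so by \eqref{eq.mart},
\[
D_aL(\tilde Z^j_s,\mu_s)+\E_s\Big[g(\tilde X^j_{t_1},m_{t_1})+\int_s^{t_1}D_xL(\tilde Z^j_r,\mu_r)\,dr\Big]=0 .
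\]
The residual $R^j_s(\by,\tilde\alpha)$ is the same expression with $\cL^0(\tilde Z)$ in place of $\mu$. It is therefore bounded by $C\eta$, for every $j$. Now \eqref{eq.energy} gives $\sum_jw_j\|\tilde\alpha^j-\alpha^j(\by)\|_{L^2}^2\le C\eta^2$, and $\rho\le C\eta$ follows from the triangle inequality.
\end{proof}

\section{Uniform in \texorpdfstring{$N$}{N} estimates on the derivatives}\label{sec.5}

In this section $V$ is any Lipschitz solution on $[t_0,T]$ with terminal value $D_xG$. Using its characteristics, we define
\begin{equation}\label{eq.U}
U(t,x,m)=\E\Big[G(X_T,m_T)+\int_t^T\ell(s,X_s,m_s)\,ds\Big].
\end{equation}
Constants may depend on the data and on $\|V\|_{\Lip}$, but not on $t$, $N$, $w$ or $\bx$.

For a tuple $J=(j_1,\dots,j_k)$ of labels, of length $|J|=k$, let $D_J$ denote a partial derivative with respect to one coordinate of each of $x^{j_1},\dots,x^{j_k}$. Set
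\[
\omega_{i,J}=\prod_{j\in\{j_1,\dots,j_k\}\setminus\{i\}}w_j .
\]
Repeated labels are counted once, and the empty product is $1$. Our goal is the following.

\begin{theorem}\label{thm.uniform}
For all $t\in[t_0,T]$ and all weights, the functions $u(\bx)=U(t,x^0,m_{\bx})$ and $v(\bx)=V(t,x^0,m_{\bx})$ are $C^3$, and $D_{x^0}u=v$. For $1\le|J|\le3$ we have $|D_Jv|\le C\omega_{0,J}$, and also $|D_Ju|\le C\omega_{0,J}$ unless $J=(0)$.
\end{theorem}

Let $\bB$ be the Banach space of continuous adapted processes on $[t,T]$ with $\|\beta\|=\esssup\sup_s|\beta_s|<\infty$. The Euclidean space of values will be clear from the context.

\subsection{Stability of the equilibrium}

\begin{lemma}\label{lem.stab}
Let $\gamma\in\bB^I$ and $R=R(\bx,\alpha(\bx)+\gamma)$. Then $R\in\bB^I$, and for each $i$,
\[
\|\gamma^i\|\le C\Big(\|R^i\|+\sum_jw_j\|R^j\|\Big).
\]
\end{lemma}

\begin{proof}
Let $X,Y$ be associated with $\alpha=\alpha(\bx)+\gamma$, and let $e_s=\alpha_s-b[s,X_s]$. Both $R$ and $e$ vanish when $\gamma=0$, so both are bounded by \eqref{eq.basic}.

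Fix $s$. Let $\bar X$ solve $d\bar X_r=b[r,\bar X_r]\,dr+dB_r$ with $\bar X_s=X_s$, and put $\bar\alpha_r=b[r,\bar X_r]$. By \eqref{eq.compare},
\begin{equation}\label{eq.restarted}
|X_r-\bar X_r|_i\le C\int_s^r|e_\theta|_i\,d\theta,\qquad|\alpha_r-\bar\alpha_r|_i\le|e_r|_i+C\int_s^r|e_\theta|_i\,d\theta .
\end{equation}
By \eqref{eq.restart}, $V[s,X_s]$ is given by the formula for $Y_s$ with $(\bar X,\bar\alpha)$ in place of $(X,\alpha)$. Thus, by \eqref{eq.basic},
\[
\big|Y_s-V[s,X_s]\big|_i\le C\,\E_s\int_s^T|e_r|_i\,dr .
\]
On the other hand, $D_aL[X_s,\alpha_s]+Y_s-R_s=0$, so \eqref{eq.invert} gives
\[
e_s=A[X_s,Y_s-R_s]-A\big[X_s,V[s,X_s]\big].
\]
Therefore $|e_s|_i\le C|R_s|_i+C\,\E_s\int_s^T|e_r|_i\,dr$. Gronwall's lemma, applied to the bounded function $s\mapsto\sup_{r\ge s}\esssup|e_r|_i$, shows that $|e_s|_i\le C(\|R^i\|+\sum_jw_j\|R^j\|)$. To conclude, take $s=t$ in \eqref{eq.restarted}; then $\alpha-\bar\alpha=\gamma$.
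\end{proof}

\subsection{Smoothness of the residual}

We need two properties of the numbers $\omega_{i,J}$. If $JJ'$ denotes concatenation, then for every $i$,
\begin{equation}\label{eq.omega}
\omega_{i,J}\,\omega_{i,J'}\le\omega_{i,JJ'},\qquad\sum_jw_j\,\omega_{j,J}\le(1+|J|)\,\omega_{i,J}.
\end{equation}
The first holds because $w_j\le1$. For the second, let $\pi\le\omega_{i,J}$ be the product of the weights of all distinct labels in $J$. Then $w_j\omega_{j,J}$ equals $\pi$ if $j$ occurs in $J$, and $w_j\pi$ otherwise.

In the next lemma we regard $G$ as a function of $(z,\mu)$ that depends only on $x$ and the first marginal of $\mu$.

\begin{lemma}\label{lem.chain}
Let $Z=Z(\bx)$, and let $\Psi$ be one of the maps
\begin{alignat*}{2}
h&\mapsto\psi[Z+h]-\psi[Z],&\qquad&\psi\in\{D_aL,D_xL,D_xG\},\\
h&\mapsto\psi[Z+h]-\psi[Z]-D_z\psi[Z]\cdot h,&&\psi\in\{L,G\}.
\end{alignat*}
Then $\Psi:\bB^I\to\bB^I$ is $C^3$. If $J=J_1\cdots J_q$ is a concatenation of nonempty tuples with $|J|\le3$, and $\|h_l^j\|\le\omega_{j,J_l}$ for all $j$ and $l$, then
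\[
\big\|D^q\Psi(0)(h_1,\dots,h_q)^i\big\|\le C\omega_{i,J}.
\]
\end{lemma}

\begin{proof}
Fix the time and the sample point, and let $\mu=\cL^0(Z)$. The derivative of $\psi[Z]^i$ in a direction $h$ is
\[
D_z\psi(Z^i,\mu)\,h^i+\sum_jw_j\,\tilde\E^1\big[D_\mu\psi(Z^i,\mu,\tilde Z^j)\,\tilde h^j\big],
\]
where the tildes indicate that $\omega^1$ is replaced by a new variable of integration. Each further derivative falls on $Z^i$, on one of the variables $\tilde Z^j$ already present, or on $\mu$. In the last case it creates a new average. Hence the $q$-th directional derivative has one term for each splitting of $\{1,\dots,q\}$ into a possibly empty set $S_0$ and nonempty sets $S_1,\dots,S_p$. For $q\le4$, this term is bounded by
\begin{equation}\label{eq.terms}
C\prod_{l\in S_0}\|h^i_l\|\;\prod_{k=1}^p\Big(\sum_jw_j\prod_{l\in S_k}\|h_l^j\|\Big).
\end{equation}
The same holds at any base point $Z+h$. The one exception is the term $D_z\psi[Z+h]\cdot h_1$ when $q=1$ and $\psi\in\{L,G\}$. In $\Psi$ it appears as $(D_z\psi[Z+h]-D_z\psi[Z])\cdot h_1$, which is bounded and vanishes at $h=0$.

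All these terms are continuous adapted processes, and the bounds are uniform in the time and the sample point. Taylor's formula along segments therefore shows that $\Psi$ is three times Fr\'echet differentiable, with Lipschitz third derivative. Finally, under the hypothesis on the $h_l$, \eqref{eq.omega} bounds \eqref{eq.terms} by $C\omega_{i,J}$.
\end{proof}

Since we already have a Lipschitz branch of equilibria, we can use a form of the implicit function theorem that does not require surjectivity.

\begin{lemma}\label{lem.ift}
Let $E$ be a Banach space, let $\cR:\R^n\times E\to E$ be $C^3$, and let $\beta:\R^n\to E$ be Lipschitz with $\cR(x,\beta(x))=0$. Suppose that $\cM(x)=D_\beta\cR(x,\beta(x))$ satisfies $\|\gamma\|\le C\|\cM(x)\gamma\|$ for all $x$ and $\gamma$. Then $\beta$ is $C^3$.
\end{lemma}

\begin{proof}
By the lower bound and completeness, $\gamma_\eps$ converges whenever $\cM(x)\gamma_\eps$ does. If $\gamma_\eps$ are the difference quotients of $\beta$ in the variable $x_k$, then $\cM(x)\gamma_\eps\to-\partial_k\cR(x,\beta(x))$, because $\beta$ is Lipschitz. So $\partial_k\beta$ exists, and $\cM\,\partial_k\beta=-\partial_k\cR(\cdot,\beta)$.

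We claim that if $\cM\zeta=r$, with $\cM$ and $r$ of class $C^j$, then $\zeta$ is $C^j$. The identity
\[
\cM(x')\big(\zeta(x')-\zeta(x)\big)=r(x')-r(x)-\big(\cM(x')-\cM(x)\big)\zeta(x)
\]
proves this for $j=0$. For $j\ge1$, the same identity with $x$ and $x'$ exchanged shows that $\partial_k\zeta$ exists and solves $\cM\,\partial_k\zeta=\partial_kr-(\partial_k\cM)\zeta$. The claim follows by induction on $j$.

If $\beta$ is $C^j$ with $j\le2$, then so are $\cM$ and $\partial_k\cR(\cdot,\beta)$. By the claim, $\beta$ is then $C^{j+1}$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm.uniform}}

\begin{proof}[Proof of Theorem \ref{thm.uniform}]
The pair $Z$ is an affine function of $(\bx,\alpha)$. The residual is obtained from $D_aL[Z]$, $D_xL[Z]$ and $D_xG[Z]$ by linear operations that act on each label separately and are bounded on $\bB$. So the conclusions of Lemma \ref{lem.chain} hold for the increments of $R$ and $Y$, viewed as functions of $Z$. In particular $\cR(\bx,\beta)=R(\bx,\alpha(\bm0)+\beta)$ is $C^3$, with values in $\bB^I$.

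By \eqref{eq.flow} and \eqref{eq.equil}, $\beta(\bx)=\alpha(\bx)-\alpha(\bm0)$ is a Lipschitz map into $\bB^I$ with $\cR(\bx,\beta(\bx))=0$. Apply Lemma \ref{lem.stab} to $\eps\gamma$ and let $\eps\to0$. For $\cM=D_\beta\cR(\bx,\beta(\bx))$ this gives
\begin{equation}\label{eq.linear}
\|\gamma^i\|\le C\Big(\|(\cM\gamma)^i\|+\sum_jw_j\|(\cM\gamma)^j\|\Big).
\end{equation}
By Lemma \ref{lem.ift}, $\beta$ is $C^3$. We now prove by induction on $|J|$ that
\begin{equation}\label{eq.decay}
\|D_JZ^i(\bx)\|\le C\omega_{i,J},\qquad i\in I,\quad1\le|J|\le3 .
\end{equation}
Apply $D_J$ to the identity $R(\bx,\alpha(\bx))=0$. Writing $D^qR$ for the derivatives of $R$ as a function of $Z$, the chain rule gives
\[
-\cM\,D_J\alpha=DR\,(D_J\bx,0)+\sum D^qR\,(D_{J_1}Z,\dots,D_{J_q}Z).
\]
The sum runs over the splittings of $J$ into $q\ge2$ nonempty subtuples, and it is empty if $|J|=1$. We have $|D_Jx^i|\le\omega_{i,J}$, since $D_Jx^i=0$ unless $J=(i)$. By Lemma \ref{lem.chain} and the induction hypothesis, $\|(\cM D_J\alpha)^i\|\le C\omega_{i,J}$ for all $i$. By \eqref{eq.linear} and \eqref{eq.omega}, $\|D_J\alpha^i\|\le C\omega_{i,J}$. Integrating in time gives the same bound for $D_JX^i$. This proves \eqref{eq.decay}.

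Since $v(\bx)=Y^0_t$, the assertions about $v$ follow from \eqref{eq.decay}, Lemma \ref{lem.chain} and the chain rule.

For $u$, fix $\bx$ and put $h(\by)=Z(\by)-Z(\bx)$. Let $\Psi_G,\Psi_L$ be the maps of Lemma \ref{lem.chain} for $G$ and $L$. By \eqref{eq.duality} and \eqref{eq.equil}, the linear terms subtracted in these maps contribute exactly $v(\bx)\cdot(y^0-x^0)$ to the cost. Thus
\[
u(\by)-u(\bx)-v(\bx)\cdot(y^0-x^0)=\E\Big[\Psi_G(h(\by))^0_T+\int_t^T\Psi_L(h(\by))^0_s\,ds\Big].
\]
The right side is $C^3$ in $\by$. By \eqref{eq.decay} and Lemma \ref{lem.chain}, its derivative $D_J$ at $\by=\bx$ is bounded by $C\omega_{0,J}$. If $\by$ differs from $\bx$ only in the label $0$, then the measures do not change, and the right side is $O(|y^0-x^0|^2)$. Hence $D_{x^0}u=v$.
\end{proof}

\section{Existence and uniqueness of classical solutions}\label{sec.6}

We first convert the bounds of Theorem \ref{thm.uniform} into Lions derivatives. The idea is that of \cite{GM} and \cite[Section 5]{JM}. No compactness is needed here, because our finite-dimensional functions are restrictions of a single function.

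For a continuous function $F$ on $[t_0,T]\times\R^n\times\cP_2(\R^d)$ and weights $w$, set $F^w(t,\bx)=F(t,x^0,m_{\bx})$, where now $x^0\in\R^n$. We write $F\in\cS_k$ if there is $C$ such that, for all $t$ and $w$,
\begin{equation}\label{eq.Sk}
|D_JF^w(t,\cdot)|\le C\omega_{0,J}\quad\text{in the sense of distributions, for }1\le|J|\le k .
\end{equation}
By \eqref{eq.birkhoff}, the bounds with $|J|=1$ make $F$ Lipschitz, uniformly in $t$.

\begin{lemma}\label{lem.lions}
Let $k\ge1$, and let $F$ be continuous and satisfy the bounds defining $\cS_{k+1}$, except possibly for $J=(0)$. Then $D_xF$ and $D_mF$ exist and belong to $\cS_k$, and $D_mF$ is bounded. Here the Euclidean variable of $D_mF(t,x,m,y)$ is $(x,y)$.
\end{lemma}

\begin{proof}
Each $F^w(t,\cdot)$ has bounded second derivatives, uniformly in $t$. It is therefore $C^1$, and its gradient is continuous in $t$. In particular $D_xF$ exists for $m\in\cQ$ and satisfies \eqref{eq.Sk}. Being uniformly Lipschitz, it extends to a continuous function of $(t,x,m)$. Passing to the limit in the fundamental theorem of calculus identifies the extension as $D_xF$.

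We turn to $D_mF$, and omit $(t,x)$ from the notation. If $m=m_{\bx}\in\cQ$ and $y=x^j$ with $j\ge1$, define
\[
\phi(m,y)=w_j^{-1}D_{x^j}F^w(\bx).
\]
This depends only on $(m,y)$. Indeed, by symmetry and the chain rule it does not change when an atom is split into equal parts, and any two representations of $m$ have a common refinement with uniform weights. By hypothesis, $|\phi|\le C$.

For rational $\eps\in(0,1)$, $m\in\cQ$ and arbitrary $y\in\R^d$, put
\[
\phi_\eps(m,y)=\phi\big((1-\eps)m+\eps\delta_y,y\big)=\eps^{-1}D_y\big[F((1-\eps)m+\eps\delta_y)\big].
\]
Apply the hypothesis with the weights $((1-\eps)w_1,\dots,(1-\eps)w_N,\eps)$. Every derivative that involves $y$ carries a factor $\eps$, so $\phi_\eps$ satisfies \eqref{eq.Sk} uniformly in $\eps$. In particular the $\phi_\eps$ are uniformly Lipschitz in $(x,m,y)$.

If $y$ is an atom of $m\in\cQ$ and $\eps$ is small, then $m=(1-\eps)m_\eps+\eps\delta_y$ with $m_\eps\in\cQ$ and $m_\eps\to m$. Hence
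\[
|\phi_\eps(m,y)-\phi(m,y)|=|\phi_\eps(m,y)-\phi_\eps(m_\eps,y)|\to0 .
\]
Such pairs $(m,y)$ are dense in $\cP_2(\R^d)\times\R^d$. So $\phi$ has a bounded Lipschitz extension, and $\phi_\eps\to\phi$ on all of $\cQ\times\R^d$. The bounds \eqref{eq.Sk} pass to the limit. The extension is continuous in $t$ on a dense set, and therefore everywhere. Thus $\phi\in\cS_k$.

Finally, let $\xi_\theta=\xi+\theta\eta$. If $(\xi,\eta)$ takes finitely many values with rational probabilities, the definition of $\phi$ gives
\[
F(\cL(\xi_1))-F(\cL(\xi_0))=\int_0^1\E\big[\phi(\cL(\xi_\theta),\xi_\theta)\cdot\eta\big]\,d\theta .
\]
By density this holds for all square-integrable $\xi,\eta$. The right side is $\E[\phi(\cL(\xi),\xi)\cdot\eta]+O(\E|\eta|^2)$, so $D_mF=\phi$.
\end{proof}

Next we recall It\^o's formula along conditional laws \cite[Theorem 4.17]{CD2}. Given a field $V$, with drift $b$ and flow $(m_s)$, set
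\[
\scrL_sF=\Delta_{\rm id}F+\sigma_0\Delta_{\rm com}F+b(s,x,m)\cdot D_xF+\int b(s,y,m)\cdot D_mF(\cdot,y)\,m(dy).
\]
Let $F$ be $C^{1,2,2}$ with bounded second derivatives. Let $X$ start from a deterministic point and satisfy $dX_s=\alpha_s\,ds+dB_s$, with $\alpha$ adapted and square integrable. Then, with all functions evaluated at $(s,X_s,m_s)$,
\begin{equation}\label{eq.ito}
\begin{aligned}
dF(s,X_s,m_s)={}&\big(\partial_tF+\scrL_sF+(\alpha_s-b)\cdot D_xF\big)\,ds\\
&+\sqrt2\,D_xF\cdot dW_s+\sqrt{2\sigma_0}\Big(D_xF+\int D_mF\,dm_s\Big)\cdot dW^0_s .
\end{aligned}
\end{equation}
The first derivatives of $F$ grow at most linearly, so the stochastic integrals are martingales. Observe also that when $V=D_xU$ we have $\widehat H=-b\cdot V-\ell$ and $D_p\widehat H=-b$. Hence \eqref{ME} reads
\begin{equation}\label{eq.MElinear}
\partial_tU+\scrL_tU+\ell=0,\qquad U(T)=G .
\end{equation}

\begin{proposition}\label{prop.classical}
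Under Assumptions \ref{as.reg} and \ref{as.L}, let $V$ be a Lipschitz solution on $[t_0,T]$ with terminal value $D_xG$. Then the function $U$ in \eqref{eq.U} is a classical solution of \eqref{ME} on $[t_0,T]$, and $D_xU=V$. Moreover, $V$ is $C^{1,2,2}$, with bounded first and second derivatives in $(x,m)$.
\end{proposition}

\begin{proof}
The increments of $G$ and $\ell(t,\cdot)$ between $(x,m)$ and $(x',m')$ are at most
\[
C\big(\lambda(x,m)+\lambda(x',m')\big)\big(|x-x'|+\bd_1(m,m')\big).
\]
By \eqref{eq.flow} and \eqref{eq.moment}, the same is true of $U(t,\cdot)$. With \eqref{eq.mart}, this shows that $U$ is continuous.

Let $(F,k)$ be $(U,\ell)$ or a component of $(V,f)$. By Theorem \ref{thm.uniform}, we may apply Lemma \ref{lem.lions} to $F$, and then again to $D_xF$ and $D_mF$. So the first and second derivatives of $F$ in $(x,m)$ exist and are jointly continuous. All of them are bounded except $D_xU$, which equals $V$ by Theorem \ref{thm.uniform} and density. Since $D_mU$ is bounded and $|V(t,x,\delta_0)|\le C(1+|x|)$, we get $|U|\le C(1+|x|^2+M_1(m))$.

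For the time derivative, combine \eqref{eq.mart} with \eqref{eq.ito} for the time-independent function $F(t+h,\cdot)$:
\[
F(t,x,m)-F(t+h,x,m)=\E\int_t^{t+h}\big(k(s,\cdot)+\scrL_sF(t+h,\cdot)\big)(X_s,m_s)\,ds .
\]
The function in parentheses is jointly continuous and bounded by $C\lambda^2$. Divide by $h$ and let $h\downarrow0$, using \eqref{eq.moment} and dominated convergence. We find that $F$ has the right time derivative $-k-\scrL_tF$. This is continuous, so $F$ is $C^1$ in time. For $F=U$ we have obtained \eqref{eq.MElinear}.
\end{proof}

The converse is the standard verification argument.

\begin{proposition}\label{prop.verify}
Let $U$ be a classical solution on $[t_0,T]$, and let $(m_s,\mu_s)$ be the flow of the field $V=D_xU$ starting from $(t,m)$. If $\alpha$ is adapted and square integrable, and $X_s=x+\int_t^s\alpha_r\,dr+B_s-B_t$, then
\begin{equation}\label{eq.verify}
U(t,x,m)\le\E\Big[G(X_T,m_T)+\int_t^TL(X_s,\alpha_s,\mu_s)\,ds\Big],
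\end{equation}
with equality when $X=X^{t,x,m}$. Moreover, $V$ is a Lipschitz solution, and $U$ is the only classical solution on $[t_0,T]$.
\end{proposition}

\begin{proof}
$V$ is a field because $D_{xx}U$ and $D_{xm}U$ are bounded. By \eqref{eq.ito} and \eqref{eq.MElinear}, the drift of $U(s,X_s,m_s)$ is $(\alpha_s-b)\cdot V-\ell$. Since $b$ minimizes $a\mapsto a\cdot V+L(X_s,a,\mu_s)$, this drift is at least $-L(X_s,\alpha_s,\mu_s)$, with equality if $\alpha_s=b$. This proves \eqref{eq.verify} and the case of equality, which is \eqref{eq.U}.

Now use the control $\alpha$ of $X=X^{t,x,m}$ from the starting point $x+y$:
\[
U(t,x+y,m)\le\E\Big[G(X_T+y,m_T)+\int_t^TL(X_s+y,\alpha_s,\mu_s)\,ds\Big].
\]
Equality holds at $y=0$, so the gradients of the two sides agree there. This says that $V=\Gamma V$. By Proposition \ref{prop.local}, $V$ is uniquely determined, and by \eqref{eq.U} so is $U$.
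\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.disp}]
Proposition \ref{prop.global} gives a Lipschitz solution on $[0,T]$ with terminal value $D_xG$. Proposition \ref{prop.classical} turns it into a classical solution, which is unique by Proposition \ref{prop.verify}.
\end{proof}

\section{The Lasry--Lions monotone case}\label{sec.7}

We now work under Assumptions \ref{as.regLL} and \ref{as.LL}. The link with displacement monotonicity is the following known fact; see \cite{GMMZ,JM}.

\begin{lemma}\label{lem.LL}
Let $F(z,\mu)$ be Lasry--Lions monotone, and let $D_zF$ be $C^1$ with bounded derivatives. For square-integrable $\xi,\eta$ and $\xi_\theta=\xi+\theta\eta$,
\[
\E\Big[\big(D_zF(\xi_1,\cL(\xi_1))-D_zF(\xi_0,\cL(\xi_0))\big)\cdot\eta\Big]\ge\int_0^1\E\big[D_{zz}F(\xi_\theta,\cL(\xi_\theta))\,\eta\cdot\eta\big]\,d\theta .
\]
\end{lemma}

\begin{proof}
Let $\varphi(\theta,\theta')=\E F(\xi_\theta,\cL(\xi_{\theta'}))$. Monotonicity gives $\varphi(\theta,\theta)+\varphi(\theta',\theta')\ge\varphi(\theta,\theta')+\varphi(\theta',\theta)$, so $\partial_2\partial_1\varphi(\theta,\theta)\ge0$. The left side of the claim is $\int_0^1(\partial_1^2\varphi+\partial_2\partial_1\varphi)(\theta,\theta)\,d\theta$, and the right side is $\int_0^1\partial_1^2\varphi(\theta,\theta)\,d\theta$.
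\end{proof}

By Assumption \ref{as.reg} and Young's inequality, $D_{zz}L\,(y,\beta)\cdot(y,\beta)\ge\frac c2|\beta|^2-C|y|^2$. The lemma therefore shows that Assumption \ref{as.L} holds, and Sections \ref{sec.3}--\ref{sec.6} apply. In the next two propositions, $V$ and $U$ are as in Proposition \ref{prop.classical}. The first is the usual Lasry--Lions argument.

\begin{proposition}\label{prop.propagate}
$U(t,\cdot)$ is Lasry--Lions monotone for each $t\in[t_0,T]$.
\end{proposition}

\begin{proof}
Let $(m_s,\mu_s)$ and $(m'_s,\mu'_s)$ be the flows starting from $(t,m)$ and $(t,m')$, and put
\[
\cJ(m',m)=\E\Big[\int G(\cdot,m_T)\,dm'_T+\int_t^T\!\!\int L(\cdot,\mu_s)\,d\mu'_s\,ds\Big].
\]
Take $X=X^{t,x,m'}$ in \eqref{eq.verify} and integrate against $m'(dx)$. This gives $\int U(t,\cdot,m)\,dm'\le\cJ(m',m)$, with equality if $m'=m$. Hence
\[
\int\big(U(t,\cdot,m)-U(t,\cdot,m')\big)\,d(m-m')\ge\cJ(m,m)-\cJ(m',m)-\cJ(m,m')+\cJ(m',m').
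\]
The right side is nonnegative by Assumption \ref{as.LL}.
\end{proof}

To bound the Hessian, we first bound it in $L^2$ along characteristics and then use its equation. The same device is applied to the Nash system in \cite[Section 4]{JM}.

\begin{proposition}\label{prop.hessian}
$|D_{xx}U|\le K_0$, where $K_0$ depends only on the data, and not on $t_0$.
\end{proposition}

\begin{proof}
In this proof $C$ depends only on the data. We evaluate all functions along the characteristic from $(t,x,m)$, and write $Q_s=D_xV(s,X_s,m_s)$. By \eqref{eq.mart},
\[
M_s=V(s,X_s,m_s)+\int_t^sf\,dr
\]
is a martingale. Since $f=-D_xH(X_s,V,\mu_s)$, Assumption \ref{as.regLL} gives $|f|\le C(1+|V|)$ and $|V(T)|\le C$. Gronwall's lemma for $\E|V(s,X_s,m_s)|$ shows that $|V(t,x,m)|\le C$. The starting point was arbitrary, so $|M|\le C$. By \eqref{eq.ito}, the integrand of $M$ against $dW$ is $\sqrt2\,Q$. Therefore
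\begin{equation}\label{eq.QL2}
\E\int_t^T|Q_s|^2\,ds\le C .
\end{equation}

The matrix $\Xi_s=D_xX_s^{t,x,m}$ solves $\dot\Xi_s=D_xb\,\Xi_s$ with $\Xi_t=I_{d\times d}$, so it is bounded and has a bounded inverse. The difference quotients of $M$ in $x$ are uniformly bounded martingales. Their limit
\[
D_xM_s=Q_s\Xi_s+\int_t^sD_xf\,\Xi_r\,dr
\]
is thus a bounded continuous martingale. The product rule gives $dQ_s=(dD_xM_s)\,\Xi_s^{-1}-(D_xf+Q_sD_xb)\,ds$, and so
\[
D_{xx}U(t,x,m)=Q_t=\E\Big[D_{xx}G(X_T,m_T)+\int_t^T(D_xf+Q_sD_xb)\,ds\Big].
\]
From the definitions of $b$ and $f$, we have $|D_xb|+|D_xf|\le C(1+|Q_s|)$. The result follows from \eqref{eq.QL2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.LL}]
Enlarge $K_0$ so that $|D_{xx}G|\le K_0$, and fix $h>0$ with $C_{L,a}-hK_0-\frac{h^2}2C_{L,x}>0$. Suppose that a Lipschitz solution $V$ with terminal value $D_xG$ exists on $[t_0,T]$, as it trivially does for $t_0=T$. By Lemma \ref{lem.LL}, $g=V(t_0)$ satisfies \eqref{eq.monG} with $C_G=K_0$. Here we apply the lemma to $G$ if $t_0=T$, and otherwise to $U(t_0,\cdot)$, using Propositions \ref{prop.classical}, \ref{prop.propagate} and \ref{prop.hessian}.

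Proposition \ref{prop.global} now extends $V$ to $[\max(t_0-h,0),T]$. After finitely many steps we have a Lipschitz solution on $[0,T]$. Existence and uniqueness of the classical solution follow from Propositions \ref{prop.classical} and \ref{prop.verify}.
\end{proof}

\end{document}
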